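\documentclass[amsthm,twocolumn]{autart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\nuHC}{\nu_{\mathrm{HC}}}

\begin{document}

\begin{frontmatter}

\title{Binary Order Reduction of Hybrid Cones: The Minimal Overhead of a Union Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid Zonotopes (HZs) and Hybrid Cones describe a nonconvex set as a union of convex leaves selected by binary generators, and each such generator may double the cost of a query. The sharp union of Hybrid Cones adds exactly one binary generator. This generator is necessary when two convex operands have a nonconvex union. For general operands, finding out whether it is necessary is a task for order reduction.

This paper proves that no algorithm can perform this task. Given a sharp Hybrid Cone in $\R^4$ with two binary generators and a binary-free one, both with rational data and of bounded size, it is undecidable whether their union needs a third binary generator. When it does not, no computable function bounds the size of the reduced representation with $\ell_1$, $\ell_2$ and $\ell_\infty$ cones. Given a tolerance written in binary, separating the exactly reducible sets from those that are not reducible within the tolerance is NEXP-complete, already for sharp HZs in $\R^4$ with three binary generators. This excludes a polynomial-time algorithm unconditionally. The proofs construct Hybrid Cones whose least number of leaves is the chromatic number of an infinite graph. On the positive side, with arbitrary convex leaves allowed, reduction to one binary generator is decidable in every dimension, and the minimum is computable for planar sets and for HZs.
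\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Guaranteed state estimation and reachability analysis apply the same few set operations at every time step. In a generator-based representation these operations amount to concatenating matrices, so the data structure records the whole history of the computation and can be much larger than the set requires. Order reduction, which replaces a description by a smaller one, is therefore part of any such method that runs over a long horizon. It has been studied in detail for constrained zonotopes \cite{scott,raghuraman}.

Hybrid Zonotopes (HZs) add binary generators to constrained zonotopes in order to describe unions of polytopes \cite{bird}. The binary generators are the expensive ones, since a query on a set with $n_b$ of them may take $2^{n_b}$ convex programs. Procedures are available that remove redundant generators or relax binary ones \cite{bird,zhang}, but they do not certify that the remaining number is the least possible. Unions of HZs were introduced in \cite{birdjain}. They were made \emph{sharp} in \cite{glunt}, in the sense that relaxing the binary generators gives the convex hull.

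Silvestre \cite{silvestre} recently combined binary generators with Constrained Convex Generators (CCGs) \cite{ccg}. The resulting hybrid CCGs have arbitrary convex leaves, and their specialization to norm constraints is called a Hybrid Cone. The sharp union of two Hybrid Cones adds one binary generator and no continuous generators or equalities. This overhead is shown in \cite{silvestre} to be minimal for two binary-free operands with a nonconvex union. No claim is made there that a particular union cannot be reduced, and order reduction for Hybrid Cones is listed as future work. After the first step of a reachability computation the operands already have binary generators, so the general case is the one that occurs in propagation.

The underlying question is geometric. A compact set has a mixed-integer convex representation exactly when it is a finite union of compact convex sets \cite{lubin,xu}, and the least number of binary generators is the logarithm, rounded up, of the least number of convex sets in such a union. McKinney \cite{mckinney} characterized the closed sets that are unions of two convex sets. For planar polygons, with the number of pieces as part of the input, the covering problem is decidable \cite{orourke}, NP-hard \cite{culberson}, and complete for the existential theory of the reals \cite{abrahamsen}. One might expect decidability to extend to leaves defined by Euclidean norms, because membership, containment and convexity of such sets are decided by quantifier elimination.

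This paper shows that it does not. Theorem~\ref{thm:exact} associates with each input of a Turing machine a sharp Hybrid Cone in $\R^4$ with two binary generators and a binary-free Hybrid Cone. If the machine accepts, their union is again a Hybrid Cone with two binary generators. If it rejects, every hybrid CCG describing the union has at least three. If it runs forever, two are enough for a hybrid CCG but not for a Hybrid Cone. The size of the operands does not grow with the input. It follows that the minimal overhead of a union is undecidable, and that the price of saving one binary generator has no computable bound.

The difficulty persists in a quantitative form for polytopic leaves and for approximate reduction. Theorem~\ref{thm:nexp} shows that reduction within a tolerance, written in binary, is complete for nondeterministic exponential time (NEXP), even for sharp HZs in $\R^4$ with three binary generators. Membership in such a set takes at most eight linear programs, whereas no polynomial-time algorithm can tell whether one of its binary generators can be removed. Two is the smallest target for which undecidability occurs: with arbitrary convex leaves, reduction to one binary generator is decidable.

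Several ingredients have precedents. Placing vertices on a neighborly curve in $\R^4$, in order to prescribe which pairs see each other, is an old device in the study of unions of convex sets, see \cite{kps}. The relays in our coloring argument resemble the list-coloring paths of Bonsma and Cereceda \cite{bonsma}, and the jump to NEXP is typical of succinctly described graphs \cite{py}. Two difficulties are specific to the present setting. The set must be a union of five simple convex sets, and all of it must be covered, not only the points that encode vertices. Also, for a closed set the relation of not seeing each other is open, so the discrete steps of a computation must be carried by constraints that hold on whole intervals.

The remainder of the paper is organized as follows. We first state the reduction problems and recall the representations. We then build Hybrid Cones from graphs, and graphs from systems of logical clauses. The two constructions are combined to treat exact reduction of Hybrid Cones and reduction of HZs. We finish with the decidable cases.

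\section{Problem Formulation}
\label{sec:problem}

Consider a switched linear system
\begin{equation}
x_{k+1}=A_{q_k}x_k+B_{q_k}w_k,\qquad w_k\in\mathcal W,
\end{equation}
with finitely many modes, a convex initial set and a convex disturbance set $\mathcal W$. Its reachable sets are finite unions of convex sets. Conversely, any union $\mathcal C_1\cup\dots\cup\mathcal C_L$ is the one-step reachable set of a system with $L$ modes: take $A_q=0$, $\mathcal W=\mathcal C_1\times\dots\times\mathcal C_L$, and let $B_q$ select the $q$th factor. We therefore state the problems for unions. The hard instances below correspond to four states and five modes.

\subsection{Exact Reduction}

For a nonempty compact set $\mathcal S\subset\R^n$, let $\gamma(\mathcal S)$ be the least number of convex sets whose union is $\mathcal S$. These sets can be taken compact by passing to closures. Let $\nu(\mathcal S)$ be the least number of binary generators of a hybrid CCG equal to $\mathcal S$, and let $\nuHC(\mathcal S)\ge\nu(\mathcal S)$ be the same minimum over Hybrid Cones. Neither minimum restricts the continuous generators or the constraints. The \emph{exact reduction problem} asks whether $\nu(\mathcal S)$, or $\nuHC(\mathcal S)$, is at most a given target.

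\subsection{Reduction with a Tolerance}
\label{sec:tolerance}

In practice a reduced set may be an outer approximation. Let $\ball$ be the Euclidean unit ball. An instance of the \emph{reduction problem with a tolerance} consists of a rational Hybrid Cone $\mathcal S$, as defined below, an integer $R$ with $\mathcal S\subseteq[-R,R]^n$, and a rational $\varepsilon>0$. All numbers are written in binary. The instance is \emph{positive} if $\nu(\mathcal S)\le2$. It is \emph{negative} if no hybrid CCG $\mathcal H$ with two binary generators satisfies
\begin{equation}
\mathcal S\subseteq\mathcal H\subseteq\mathcal S+\varepsilon\ball .
\end{equation}
An algorithm must separate positive from negative instances and may answer arbitrarily on the others.

\section{Generator-Based Set Representations}
\label{sec:representations}

This section recalls the definitions from \cite{silvestre} and the operations that we use.

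\begin{defn}[Hybrid Cone \cite{silvestre}]
A Hybrid Cone is a set
\begin{equation}
\begin{aligned}
\{G\xi+c:\ &A\xi=b,\ E\xi\in\{-1,1\}^{n_b},\\
&\|S_i\xi\|_{p_i}+h_i^\top\xi\le d_i,\ i\in\mathcal I\},
\end{aligned}
\end{equation}
where $\mathcal I$ is finite, $p_i\in[1,\infty]$, the matrices $S_i$ select continuous generators and $E$ selects the $n_b$ binary ones. It is \emph{sharp} if replacing $\{-1,1\}$ by $[-1,1]$ yields its convex hull.
\end{defn}

In an HZ the only inequality is the unit $\ell_\infty$ bound on the continuous generators. In a hybrid CCG the continuous generators range over sublevel sets of arbitrary convex functions. A \emph{leaf} is the convex set obtained by fixing the binary generators.

We call a Hybrid Cone \emph{second-order} if all $p_i\in\{1,2,\infty\}$, and \emph{rational} if, in addition, its data are rational. Its \emph{size} is the total number of generators and constraints. Every Hybrid Cone that we construct or take as input has bounded generators, as the union in \cite{silvestre} requires. The lower bounds on $\nuHC$ apply to all Hybrid Cones, with arbitrary real data and exponents.

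Binary-free second-order Hybrid Cones with bounded generators are closed under affine maps, Cartesian products, Minkowski sums and convex hulls of finite unions \cite{silvestre}, the last by the perspective scaling of Balas \cite{balas}. They are also closed under intersection with a convex quadratic inequality, since $u^2\le w$ is equivalent to $\|(2u,w-1)\|_2\le w+1$. These operations preserve rationality and take polynomial time. The union of \cite{silvestre} has one more binary generator than its two operands together, and it is sharp if both are.

When all leaves are given at once, the standard logarithmic encoding \cite{vielma} uses fewer binary generators than repeated unions.

\begin{lem}[Leaves and binary generators]
\label{lem:log}
A union of $L\le2^k$ nonempty compact convex sets is a sharp hybrid CCG with $k$ binary generators. Hence
\begin{equation}
\nu(\mathcal S)=\lceil\log_2\gamma(\mathcal S)\rceil .
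\end{equation}
If the sets are binary-free second-order Hybrid Cones with bounded generators, or constrained zonotopes, then the representation can be taken to be a second-order Hybrid Cone, or an HZ, respectively. For rational data it is computed in polynomial time.
\end{lem}

\begin{pf}
Choose distinct $\beta_1,\dots,\beta_L\in\{-1,1\}^k$ and let $\mathcal C=\conv\bigcup_l(\mathcal C_l\times\{\beta_l\})$. Since the $\beta_l$ are extreme points of the cube,
\[
\{z:(z,\beta)\in\mathcal C,\ \beta\in\{-1,1\}^k\}=\textstyle\bigcup_l\mathcal C_l,
\]
and relaxing $\beta$ gives the convex hull. In the polytopic case, rescaling the generators and adding slack generators gives the HZ format. Conversely, a hybrid CCG with $k$ binary generators has at most $2^k$ leaves. \qed
\end{pf}

\section{Hybrid Cones from Graphs}
\label{sec:graphs}

In this section we construct sets in $\R^4$ for which $\gamma$ equals the chromatic number $\chi$ of a prescribed graph. The vertices are points of parabolic arcs. Write
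\begin{equation}
u(x)=(x,x^2),\quad \Pi=\{(x,q):x^2\le q\le x\},
\end{equation}
so that $\Pi=\conv u([0,1])$.

\begin{defn}[Quadratic graph]
\label{def:graph}
A quadratic graph $\Gamma$ with $J$ classes has vertices $(j,x)\in\{1,\dots,J\}\times[0,1]$. For each pair of distinct classes, taken in one fixed order $(j,k)$, it has a finite set $\mathfrak F_{jk}$ of convex polynomials of degree at most two on $\R^4$. The \emph{depth} of the pair $(j,x),(k,y)$ is
\begin{equation}
d=\min\bigl(\{1\}\cup\{g(u(x),u(y)):g\in\mathfrak F_{jk}\}\bigr),
\end{equation}
and the pair is an edge if $d>0$. There are no edges within a class. We denote by $\Lambda\ge1$ a common Lipschitz constant of the polynomials on $[-2,2]^4$.
\end{defn}

The choice $\mathfrak F_{jk}=\emptyset$ joins two classes completely, and $\mathfrak F_{jk}=\{0\}$ leaves them without edges.

For $x\in[0,1]$ and $p=(\bar x,\bar q)\in\Pi$, let
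\[
\ell_x(p)=\bar q-2x\bar x+x^2=(\bar q-\bar x^2)+(\bar x-x)^2 .
\]
This function is affine in $p$. Since $0\le\bar q-\bar x^2\le1$ and $|\bar q-x^2|\le(\bar q-\bar x^2)+2|\bar x-x|$, we have
\begin{equation}
\|p-u(x)\|_2^2\le9\,\ell_x(p),\qquad p\in\Pi .
\label{eq:growth}
\end{equation}
The first step places $J$ copies of $\Pi$ in $\R^4$ so that any two arc points from different copies span an exposed edge of the convex hull.

\begin{lem}[Placement of the arcs]
\label{lem:arcs}
For every $J$ there are rational affine maps $V_1,\dots,V_J:\R^2\to\R^4$, with pairwise disjoint sets $\mathcal K_j=V_j\Pi$, and a constant $C_1$ such that the following holds. For all $j\ne k$ and $x,y\in[0,1]$ there is a $C_1$-Lipschitz affine function $\ell$ on $\R^4$ with
\begin{equation}
\ell\circ V_j=\lambda\,\ell_x,\qquad \ell\circ V_k=\lambda'\ell_y
\end{equation}
for some $\lambda,\lambda'\ge1$, and $\ell\ge1$ on $\mathcal K_i$ for $i\ne j,k$.
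\end{lem}

\begin{pf}
Let $\mu(t)=(t,t^2,t^3,t^4)$ and, for a small rational $\rho\in(0,1)$, set
\[
V_j(\bar x,\bar q)=\mu(j)+\rho\bar x\,\mu'(j)+\tfrac12\rho^2\bar q\,\mu''(j).
\]
The sets $\mathcal K_j$ are disjoint for small $\rho$. A polynomial $f$ of degree at most four defines an affine function $\ell_f$ by $\ell_f(\mu(t))=f(t)$, and
\[
\ell_f(V_j(\bar x,\bar q))=f(j)+\rho\bar xf'(j)+\tfrac12\rho^2\bar qf''(j).
\]
This equals $\tfrac12\rho^2f''(j)\,\ell_x(\bar x,\bar q)$ if
\[
f'(j)=-\rho xf''(j),\qquad f(j)=\tfrac12\rho^2x^2f''(j).
\]
Impose these two equations, and the two analogous ones for $(k,y)$, on a monic quartic $f$. At $\rho=0$ they form a nonsingular Hermite interpolation problem with solution $(t-j)^2(t-k)^2$. Hence for small $\rho$ they have a solution close to this polynomial, uniformly in $x$ and $y$. In particular $f''(j),f''(k)\ge1$, and $\ell_f\ge\frac12$ on the other sets $\mathcal K_i$. Take $\ell=2\rho^{-2}\ell_f$. \qed
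\end{pf}

We now attach the sets $\mathcal K_j$ to a common convex core $\mathcal Q$. For each pair of classes let
\begin{align}
\mathcal N_{jk}&=\conv\bigcup_{g\in\mathfrak F_{jk}}\{w\in\Pi\times\Pi:g(w)\le0\},\label{eq:N}\\
\mathcal D_{jk}&=\tfrac12\mathcal N_{jk}+\tfrac12(\Pi\times\Pi),\label{eq:D}
\end{align}
where $\mathcal D_{jk}$ is empty if $\mathcal N_{jk}$ is, and define
\begin{align}
\mathcal Q&=\conv\bigcup_{(j,k)}\bigl\{\tfrac12(V_jp+V_kp'):(p,p')\in\mathcal D_{jk}\bigr\},\label{eq:Q}\\
\mathcal S(\Gamma)&=\bigcup_{j=1}^J\conv(\mathcal Q\cup\mathcal K_j).\label{eq:S}
\end{align}
The core contains the midpoint of every nonadjacent pair from different classes and avoids the segments that correspond to edges. The averaging in \eqref{eq:D} adds no extreme point of $\Pi\times\Pi$. Its purpose is to let a coloring of the arcs be extended to their convex hulls.

\begin{thm}[Leaves are colors]
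\label{thm:graph}
Every quadratic graph satisfies $\gamma(\mathcal S(\Gamma))=\chi(\Gamma)$. More precisely:
\begin{enumerate}
\item[(i)] A proper coloring of $\Gamma$ writes $\mathcal S(\Gamma)$ as a union of compact convex sets $\mathcal L_c$, one for each color $c$. If the coloring is semialgebraic, these are binary-free second-order Hybrid Cones. If it is constant on each class, $\mathcal L_c$ is the convex hull of $\mathcal Q$ and the sets $\mathcal K_j$ of color $c$.
\item[(ii)] There is $\theta>0$, depending only on $J$, with the following property. If a convex subset of $\mathcal S(\Gamma)+\varepsilon\ball$ contains $V_ju(x)$ and $V_ku(y)$, and $(j,x),(k,y)$ is an edge of depth $d$, then $\varepsilon\ge\theta(d/\Lambda)^2$.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{(i):} Let $X_j^c\subseteq[0,1]$ be the closure of the set of points of class $j$ with color $c$. Nonadjacency is a closed condition, so there is no edge between $X_j^c$ and $X_k^c$. Set
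\begin{align*}
\Pi_j^c&=\tfrac12\conv u(X_j^c)+\tfrac12\Pi,\\
\mathcal L_c&=\conv\Bigl(\mathcal Q\cup\bigcup_jV_j\Pi_j^c\Bigr).
\end{align*}
Every point of $\Pi$ lies on a chord through $u(0)$. It is thus a convex combination of two arc points, one of which has weight at least $\frac12$. Therefore $\Pi=\bigcup_c\Pi_j^c$ for each $j$. A point of $\conv(\mathcal Q\cup\mathcal K_j)$ is a convex combination of at most one point of $\mathcal Q$ and one point of $\mathcal K_j$, so it lies in some $\mathcal L_c$. This proves $\mathcal S(\Gamma)\subseteq\bigcup_c\mathcal L_c$.

For the reverse inclusion, nonadjacency gives $u(X_j^c)\times u(X_k^c)\subseteq\mathcal N_{jk}$. Taking convex hulls and using \eqref{eq:D}, we get $\Pi_j^c\times\Pi_k^c\subseteq\mathcal D_{jk}$. Hence
\begin{equation}
\tfrac12(z_j+z_k)\in\mathcal Q
\label{eq:mid}
\end{equation}
whenever $j\ne k$, $z_j\in V_j\Pi_j^c$ and $z_k\in V_k\Pi_k^c$. Write a point of $\mathcal L_c$ as $\lambda_0z_0+\sum_j\lambda_jz_j$, with $z_0\in\mathcal Q$ and $z_j\in V_j\Pi_j^c$. If $\lambda_j\ge\lambda_k>0$ for two distinct classes, then
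\[
\lambda_jz_j+\lambda_kz_k=(\lambda_j-\lambda_k)z_j+2\lambda_k\cdot\tfrac12(z_j+z_k),
\]
and by \eqref{eq:mid} the last term can be merged with $\lambda_0z_0$. This removes one class from the combination. Repeating the step leaves at most one class, so the point is in $\mathcal S(\Gamma)$.

If the coloring is semialgebraic, each $X_j^c$ is a finite union of closed intervals. The convex hull of the arc over such an interval is the intersection of $\Pi$ with a halfplane. The operations of Section~\ref{sec:representations} then produce $\mathcal L_c$. If the coloring is constant on each class, each $\Pi_j^c$ is $\Pi$ or empty.

\emph{(ii):} Let $\ell$ be given by Lemma~\ref{lem:arcs}. It is nonnegative on every $\mathcal K_i$. We claim that
\begin{equation}
\ell\ge\kappa:=\frac{d^2}{36\Lambda^2}\quad\text{on }\mathcal Q.
\label{eq:core}
\end{equation}
A pair of classes other than $\{j,k\}$ contributes to \eqref{eq:Q} only points with $\ell\ge\frac12$. For the pair $(j,k)$, a point $(p,p')\in\Pi\times\Pi$ with $g(p,p')\le0$ is at distance at least $d/\Lambda$ from $(u(x),u(y))$. By \eqref{eq:growth} it satisfies $\ell_x(p)+\ell_y(p')\ge4\kappa$. This affine function is therefore at least $4\kappa$ on $\mathcal N_{jk}$ and at least $2\kappa$ on $\mathcal D_{jk}$, which proves \eqref{eq:core}.

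Let $z=\frac12(V_ju(x)+V_ku(y))$, so that $\ell(z)=0$. The only zeros of $\ell$ in $\bigcup_i\mathcal K_i$ are the two endpoints, which are distinct. Thus $z\notin\bigcup_i\mathcal K_i$. By compactness, its distance from this union is at least some $C_2>0$ that does not depend on $j,k,x,y$.

By hypothesis, $z$ is within $\varepsilon$ of a point $z'=\lambda z_0+(1-\lambda)z_1$, with $z_0\in\mathcal Q$ and $z_1\in\mathcal K_i$ for some $i$. We take $\lambda=0$ if $\mathcal Q$ is empty. Then $\lambda\kappa\le\ell(z')\le C_1\varepsilon$. With $C_3$ the diameter of $\bigcup_i\mathcal K_i$,
\[
C_2\le\|z-z_1\|_2\le\varepsilon+\lambda C_3\le(1+C_1C_3)\,\varepsilon/\kappa ,
\]
which is the stated bound.

Part (i) gives $\gamma\le\chi$. Conversely, given convex sets with union $\mathcal S(\Gamma)$, color $(j,x)$ by the first one that contains $V_ju(x)$. Part (ii) with $\varepsilon=0$ shows that this coloring is proper. \qed
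\end{pf}

\section{Graphs from Clause Systems}
\label{sec:clauses}

We next show that the colorings of a quadratic graph with four colors can express logical constraints on infinitely many variables. The vertex $(j,x)$ with $x>0$ is said to be at \emph{position} $t=1/x\ge1$. The variables are stored at the integer positions.

\begin{defn}[Clause system]
A clause system $\Sigma$ has finitely many predicates on the positive integers, one of which is denoted by $H$, and finitely many clauses. A clause has a \emph{range} $\alpha\le m\le\beta$, where $\beta=\infty$ is allowed. It is a nonempty disjunction of literals $P(am+b)$ or $\neg P(am+b)$, with integers $a\ge1$ and $b\ge0$ that may depend on the literal.

A truth assignment is \emph{valid up to} $L\le\infty$ if every clause holds for all integers $m\le L$ in its range. It \emph{terminates} if it is valid up to some finite $L$ for which $H(L)$ is true.
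\end{defn}

The \emph{pattern} of $\Sigma$ is what remains when the numbers $a,b,\alpha,\beta$ are omitted. We denote by $B\ge2$ an integer upper bound on all sums $a+b$ and all finite endpoints of ranges.

\begin{thm}[Colorings are assignments]
\label{thm:clauses}
Fix a pattern. From a clause system with this pattern one can compute, in polynomial time, a rational $\eta\ge B^{-O(1)}$ and a quadratic graph $\Gamma$ with rational data, a bounded number of classes and polynomials, and $\Lambda=10B$, such that:
\begin{enumerate}
\item[(i)] $\chi(\Gamma)\ge4$, and $\Gamma$ has an explicit proper coloring with five colors that is constant on each class.
\item[(ii)] If some assignment is valid up to $\infty$, then $\chi(\Gamma)=4$. If some assignment terminates, then $\Gamma$ has a semialgebraic proper coloring with four colors.
\item[(iii)] Let $T$ be a positive integer or $\infty$, and suppose that a coloring with four colors has no monochromatic edge of depth at least $\eta/T^4$. Then some assignment terminates or is valid up to $T$. If each color occupies finitely many intervals in each class, the predicates of this assignment are eventually constant.
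\end{enumerate}
\end{thm}

\begin{pf}
\emph{Guarded clauses.} Add a predicate $Z$ and, with range $m\ge1$, the clause
\begin{equation}
\neg Z(m)\vee H(m)\vee Z(m+1).
\label{eq:chain}
\end{equation}
Replace each original clause $l_1\vee\dots\vee l_k$ by the following clauses, with the same range:
\begin{equation}
\begin{aligned}
&\neg Y_{i-1}(m)\vee l_i\vee Y_i(m),\quad 1\le i<k,\\
&\neg Y_{k-1}(m)\vee l_k .
\end{aligned}
\label{eq:split}
\end{equation}
Here $Y_0=Z$, and $Y_1,\dots,Y_{k-1}$ are new predicates for this clause. Call the resulting system $\Sigma'$. Number its predicates $P_1,\dots,P_r$, starting with $Z$, continuing with the new predicates of each clause in their order, and ending with the original ones. Every clause of $\Sigma'$ has at most three literals. The first is of the form $\neg P_g(m)$ and is called the \emph{guard}. Every other literal uses a predicate of index greater than $g$, except for $Z(m+1)$ in \eqref{eq:chain}. Set
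\begin{equation}
\rho_i=(8B)^{i-r-1},\qquad \eta=\frac{\rho_1}{1024B^2}.
\end{equation}

\emph{Links.} An \emph{$(a,b)$-link} from one class to another is given by the two convex polynomials
\begin{equation}
\begin{aligned}
g_\pm(x,q,y,q')={}&\pm(x-ay)+\eta q^2\\
&+\tfrac b2\bigl((x\mp y)^2-q-q'\bigr).
\end{aligned}
\label{eq:link}
\end{equation}
They are $10B$-Lipschitz on $[-2,2]^4$. At $(u(x),u(y))$ they take the values $\eta x^4\pm(x-ay-bxy)$. A vertex with coordinate $0$ therefore has no edge in a link, and positions $t$ and $t'$ are adjacent exactly when $|t'-(at+b)|<\eta t'/t^3$. In that case $t'\le2(a+b)t$, so
\begin{equation}
|t'-(at+b)|\le2\eta(a+b)/t^2 .
\label{eq:linkerror}
\end{equation}
The pair with $t'=at+b$ is an edge of depth $\eta/t^4$.

To \emph{restrict} a link to a range, we add the polynomials $x-1/\beta+\eta$ and $1/\alpha+\eta-x$. They are at least $\eta$ when $\alpha\le t\le\beta$. If both are positive, then $\alpha-\frac12<t<\beta+\frac12$.

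\emph{The graph.} There are four \emph{palette} classes, numbered $0,1,2,3$ and joined completely to each other. We give any other class a \emph{list} of allowed colors by joining it completely to the palette classes not in the list. The other classes are as follows.

Each predicate has a class with list $\{0,1\}$, where $1$ means true. Each clause with $k$ literals has a class with list $\{0,\dots,k-1\}$. These colors number its literals, and $0$ is the guard. A \emph{seed} class, with list $\{0\}$, is joined to the vertices $(Z,x)$ with $x>1-\eta$ by the polynomial $x-1+\eta$.

Finally, consider literal $i$ of a clause, with predicate $P$ and argument $am+b$. Let $e\in\{0,1\}$ be the value of $P$ that makes it true. Define
\[
(h_0,\dots,h_{s+1})=
\begin{cases}
(i,3,1-e,e),& i\ne1-e,\\
(i,3,2,1-e,e),& i=1-e.
\end{cases}
\]
Any three consecutive entries are distinct. We add $s\le3$ \emph{relay} classes for this literal. Relay $l$ has list $\{h_{l-1},h_l\}$, and its vertices are \emph{off} when colored $h_{l-1}$ and \emph{on} when colored $h_l$. A $(1,0)$-link, restricted to the range of the clause, goes from the clause class to the first relay. A $(1,0)$-link goes from each relay to the next, and an $(a,b)$-link goes from the last relay to the class of $P$. There are no other edges.

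For a coloring that respects the lists, an edge along this path is monochromatic in exactly the following cases:
\begin{enumerate}
\item[(a)] the clause vertex has color $i$ and the first relay is off;
\item[(b)] a relay is on and the next one is off;
\item[(c)] the last relay is on and the vertex of $P$ has color $1-e$.
\end{enumerate}

\emph{(i):} The palette classes need four colors. Color each of them by its number. Give color $0$ to all predicate and clause classes, turn on the relays of the guards, and turn off the other relays. None of (a)--(c) occurs. Give a fifth color to the seed.

\emph{(ii):} Take an assignment valid up to $L$, where either $L=\infty$ or $H(L)$ is true. If $L$ is finite, we may make all predicates false beyond $BL$. Let $Z(m)$ be true exactly for $m\le L$. Let $Y_i(m)$ be true exactly when $m\le L$ is in the range of its clause and $l_1,\dots,l_i$ are false at $m$. Then $Z(1)$ is true, and every clause of $\Sigma'$ holds on its whole range.

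We extend the assignment to real positions. Let
\begin{equation}
r_i(m)=\rho_i(2-1/m),
\end{equation}
so that $\rho_i\le r_i(m)<2\rho_i\le\frac18$. Color position $t$ of the class $P_i$ with $1$ if $|t-m|\le r_i(m)$ for some integer $m$ with $P_i(m)$ true. Color the rest of the class with $0$.

Let $\tau=32\eta B/t^2$. Call a literal \emph{safe} at position $t$ if the extended assignment makes it true at every position within $\tau$ of $at+b$. We claim that a clause vertex that has an edge to a relay has a safe literal. Let $t$ be its position and $m$ an integer nearest to $t$. Then $m$ is in the range of the clause, and $t\ge m/2$ gives
\begin{equation}
\tau\le\frac{\rho_1}{8Bm^2}.
\end{equation}
Suppose that the guard $\neg P_g$ is not safe. Then $t$ is within $\frac18+\tau<\frac12$ of an integer at which $P_g$ is true, and this integer must be $m$. Hence $P_g(m)$ is true and $|t-m|\le r_g(m)+\tau$. Since the clause holds at $m$, another literal is true at its argument $m'=am+b$. Let $P_i$ be its predicate. Every $t'$ within $\tau$ of $at+b$ satisfies
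\begin{equation}
|t'-m'|\le a\,r_g(m)+(a+1)\tau .
\label{eq:drift}
\end{equation}
If $i>g$, the right-hand side is at most $3B\rho_g\le\rho_i\le r_i(m')$. Otherwise the literal is $Z(m+1)$, and the right-hand side is
\[
r_1(m)+2\tau\le r_1(m)+\frac{\rho_1}{m(m+1)}=r_1(m+1).
\]
In both cases $P_i$ has the same value at $t'$ as at $m'$. This proves the claim.

Color each clause vertex by its first safe literal, and with $0$ if it has none or its coordinate is $0$. Along the path of literal $i$, turn on exactly those vertices of the first relay that are adjacent to a clause vertex of color $i$. In each later relay, turn on exactly those adjacent to a vertex of the previous relay that is on. Then (a) and (b) do not occur.

To exclude (c), let $t'$ be a position of the predicate class adjacent to a vertex of the last relay that is on. It is reached from a clause vertex of color $i$, at some position $t$, through at most three $(1,0)$-links and one $(a,b)$-link. By \eqref{eq:linkerror} the intermediate positions are at least $t-6\eta\ge t/2$. Applying \eqref{eq:linkerror} again,
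\[
|t'-(at+b)|\le\frac{24\eta a+8\eta B}{t^2}\le\tau .
\]
Since the literal is safe at $t$, the vertex at $t'$ has color $e$.

Color the seed with $0$ and the palette classes by their numbers. The neighbors of the seed in the class $Z$ have positions below $1+2\eta\le1+r_1(1)$, so they have color $1$. The coloring is therefore proper. If $L$ is finite, every predicate is true on finitely many intervals, and each step above defines a semialgebraic set.

\emph{(iii):} Edges between completely joined classes have depth $1$. Choose one vertex in each palette class and rename the colors after these four vertices. The coloring then respects all lists. Let $P(m)$ be true when position $m$ of the class $P$ has color $1$. The seed edges at position $1$ have depth $\eta$, so $Z(1)$ is true.

Let $m\le T$ be in the range of a clause of $\Sigma'$, and let $i$ be the color of its class at position $m$. The path from this vertex through position $m$ of each relay of literal $i$ to position $am+b$ of the predicate consists of edges of depth at least $\eta/T^4$. As (a)--(c) do not occur on it, the literal is true. Thus $\Sigma'$ holds for $m\le T$.

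Let $L$ be the least $m\le T$ with $H(m)$ true, or $L=T$ if there is none. By \eqref{eq:chain}, $Z(m)$ is true for all $m\le L$. By \eqref{eq:split}, the assignment is valid up to $L$ for $\Sigma$. The last assertion holds because such a coloring is constant, in each class, on some interval $0<x<x_0$. \qed
\end{pf}

\begin{rem}
Because edges are open, the interval on which $Z$ is true must widen at each step of \eqref{eq:chain}. The term $\eta q^2$ in \eqref{eq:link} makes the widening at position $m$ of order $m^{-2}$. These amounts are summable, so the intervals stay disjoint over an infinite computation.
\end{rem}

\section{Exact Reduction of Hybrid Cones}
\label{sec:exact}

We use the standard table of a computation \cite{papadimitriou}. A configuration of a deterministic Turing machine with a one-way tape is a row of symbols from a finite alphabet. It starts with a marker $\#$ in column $0$, and the state is recorded in the scanned cell. Each later entry of the next row is a fixed function $\delta$ of the three entries above it. A cell changes only when the head is on it or next to it, and $\delta(\cdot,\#,\cdot)=\#$. The machine accepts or rejects by writing $\mathsf{acc}$ or $\mathsf{rej}$, after which the rows repeat. On input $N\ge1$, the first row is $\#$, $\mathsf{start}$, $N$ ones, and blanks.

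Let $\phi$ and $\psi$ be commuting maps of the form $m\mapsto am+b$. We store column $i$ of row $j$ at the position $\phi^i\psi^j(1)$. There is a predicate $P_s$ for each symbol $s$, and $H=P_{\mathsf{acc}}$. The table is described by the following clauses, all with range $m\ge1$:
\begin{equation}
\begin{aligned}
&\neg P_s(m)\vee\neg P_{s'}(m)\quad(s\ne s'),\\
&\neg P_{\mathsf{rej}}(m),\qquad P_\#(m)\Rightarrow P_\#(\psi m),\\
&P_s(m)\wedge P_{s'}(\phi m)\wedge P_{s''}(\phi^2m)\\
&\qquad\qquad\Rightarrow P_{\delta(s,s',s'')}(\psi\phi m).
\end{aligned}
\label{eq:table}
\end{equation}

\begin{thm}[Overhead of a union]
\label{thm:exact}
Fix a deterministic Turing machine. From an input $N$ one can compute rational Hybrid Cones $\mathcal X_N,\mathcal Y_N\subset\R^4$, of size bounded independently of $N$, such that $\mathcal X_N$ is sharp with two binary generators, $\mathcal Y_N$ is binary-free, and $\mathcal U_N=\mathcal X_N\cup\mathcal Y_N$ satisfies:
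\begin{enumerate}
\item[(i)] If the machine accepts $N$, then $\nu(\mathcal U_N)=\nuHC(\mathcal U_N)=2$, and the minimum is attained by a sharp second-order Hybrid Cone.
\item[(ii)] If it rejects $N$, then $\nu(\mathcal U_N)=\nuHC(\mathcal U_N)=3$.
\item[(iii)] If it runs forever, then $\nu(\mathcal U_N)=2$ and $\nuHC(\mathcal U_N)=3$.
\end{enumerate}
\end{thm}

\begin{pf}
Take $\phi m=2m$ and $\psi m=3m$, so that the table occupies the \emph{grid} positions $2^i3^j$. To \eqref{eq:table} we add a predicate $F$ and clauses that write the first row:
\[
\begin{array}{ll}
F(m),\ P_\#(m) & m=1,\\
P_{\mathsf{start}}(m) & m=2,\\
F(m)\Rightarrow F(2m) & m\ge1,\\
F(m)\Rightarrow P_{\mathsf{one}}(m) & 3\le m\le2^{N+1},\\
F(m)\Rightarrow P_{\mathsf{blank}}(m)\quad & m>2^{N+1}.
\end{array}
\]
We also add a predicate $O$, with the clause $\neg O(m)$ for $m=5$ and, for $m\ge1$, the clauses
\begin{gather*}
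O(2m)\Rightarrow O(m),\qquad O(3m)\Rightarrow O(m),\\
\neg O(6m+1),\quad \neg O(6m+5),\quad H(m)\Rightarrow O(m).
\end{gather*}
The pattern of this system does not depend on $N$.

If the machine does not reject, there is an assignment valid up to $\infty$. It places the true table on the grid and no symbol elsewhere, makes $F$ true on the powers of two, and makes $O$ true on the grid. It terminates if the machine accepts.

Conversely, suppose that an assignment is valid up to $L$. By induction on the position, every grid position $m\le L$ carries the true symbol and no other. Indeed, outside the first row and column, its symbol is forced by those at $m/6$, $m/3$ and $2m/3$. If $L$ is finite and $H(L)$ holds, then $O$ is true at the largest divisor of $L$ that is coprime to $6$. The clauses allow only the value $1$ for this divisor, so $L$ is a grid position. Hence an assignment can terminate only if the machine accepts, and it can be valid up to $\infty$ only if the machine does not reject.

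Let $\Gamma$ be the graph of Theorem~\ref{thm:clauses}. Its coloring with five colors and Theorem~\ref{thm:graph}(i) give $\mathcal S(\Gamma)=\mathcal L_0\cup\dots\cup\mathcal L_4$. These five sets are obtained from $\Pi$ by a bounded number of the operations in Section~\ref{sec:representations}, so they are rational binary-free Hybrid Cones of bounded size. Let $\mathcal X_N$ be the union of the first four, represented by Lemma~\ref{lem:log}, and let $\mathcal Y_N=\mathcal L_4$. Then $\mathcal U_N=\mathcal S(\Gamma)$. Since $\chi(\Gamma)\ge4$,
\[
2\le\nu(\mathcal U_N)\le\nuHC(\mathcal U_N)\le3 .
\]

\emph{(i):} Some assignment terminates. By Theorems~\ref{thm:clauses}(ii) and \ref{thm:graph}(i), $\mathcal U_N$ is a union of four binary-free second-order Hybrid Cones, and Lemma~\ref{lem:log} applies.

\emph{(ii):} No assignment terminates or is valid up to $\infty$. By Theorem~\ref{thm:clauses}(iii), $\chi(\Gamma)=5$, and so $\gamma(\mathcal U_N)=5$.

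\emph{(iii):} Theorem~\ref{thm:clauses}(ii) gives $\gamma(\mathcal U_N)=4$. Suppose that $\mathcal U_N$ is a Hybrid Cone with two binary generators. Whatever the exponents $p_i$, its leaves are definable in the real field with exponentiation. By Wilkie's theorem \cite{wilkie}, every subset of $\R$ definable in this structure is a finite union of points and intervals. Coloring $(j,x)$ by the first leaf that contains $V_ju(x)$ therefore gives a proper coloring with finitely many intervals in each class.

By Theorem~\ref{thm:clauses}(iii), and since no assignment terminates, some assignment with eventually constant predicates is valid up to $\infty$. But in such an assignment $P_\#(3^j)$ is true for all $j$ and $P_\#(2^i)$ is false for all $i\ge1$, a contradiction. \qed
\end{pf}

\begin{cor}[No optimal order reduction]
\label{cor:undecidable}
For a suitable fixed machine, no algorithm separates the inputs $N$ with $\nuHC(\mathcal U_N)=2$ from those with $\nu(\mathcal U_N)=3$. In particular, neither $\nu$ nor $\nuHC$ is computable on sharp rational Hybrid Cones in $\R^4$ with three binary generators.

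Moreover, no computable function of $N$ bounds the size of the smallest second-order representation of $\mathcal U_N$ with two binary generators, over the $N$ for which one exists.
\end{cor}

\begin{pf}
Choose a machine whose accepted and rejected inputs are recursively inseparable \cite{papadimitriou}. The first claims follow from Theorem~\ref{thm:exact}(i) and (ii).

For a given size there are finitely many formats of second-order Hybrid Cones. The existence of real data that make one of them equal to $\mathcal U_N$ is a first-order sentence over the real field, and is decidable \cite{bpr}. A computable size bound would therefore decide whether the machine accepts $N$. \qed
\end{pf}

\begin{rem}
The same holds for every target $k\ge2$. Adding $2^k-4$ isolated points to $\mathcal X_N$, away from $\mathcal U_N$, increases the number of leaves needed by exactly $2^k-4$, because convex sets are connected.
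\end{rem}

In case (iii) of Theorem~\ref{thm:exact}, every optimal decomposition has a leaf that is not semialgebraic. For semialgebraic sets that are not given as Hybrid Cones, the same method shows that such leaves can be unavoidable in every finite decomposition.

\begin{prop}[No semialgebraic leaves]
\label{prop:wild}
There is a compact semialgebraic set in $\R^4$ that is a union of three convex sets, but is not a finite union of semialgebraic convex sets.
\end{prop}

\begin{pf}
Let $\mu(t)=(t,t^2,t^3,t^4)$. Call a pair $0\le x\le y\le1$ \emph{allowed} if $2x\le y\le32x$ or $y\ge128x$. Let $\mathcal Q$ be the convex hull of the points $\frac12(\mu(x)+\mu(y))$ over the allowed pairs, and let
\[
\mathcal S=\bigcup_{0\le x\le1/2}\conv\bigl(\mathcal Q\cup\mu([x,2x])\bigr).
\]
By Carath\'eodory's theorem, this set is compact and semialgebraic.

For $c=0,1,2$, let $X_c$ consist of $0$ and the intervals $[2^{-4i-5},2^{-4i}]$ with $i\ge0$ and $i\equiv c\pmod3$. Every interval $[x,2x]$ lies in some $X_c$, so the sets $\mathcal L_c=\conv(\mathcal Q\cup\mu(X_c))$ cover $\mathcal S$. Any pair in $X_c$ with $y>2x$ is allowed. The merging step in the proof of Theorem~\ref{thm:graph}(i) thus reduces a point of $\mathcal L_c$ to a combination of a point of $\mathcal Q$ and curve points whose parameters lie in one interval $[x,2x]\subseteq[0,1]$. Hence $\mathcal L_c\subseteq\mathcal S$.

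For $0<x\le1/64$, the affine function associated with $(t-x)^2(t-64x)^2$ is positive on $\mathcal Q$, is nonnegative on the curve, and vanishes on it only at $\mu(x)$ and $\mu(64x)$. No interval $[x',2x']$ contains both parameters, so the midpoint of these two points is not in $\mathcal S$. In a finite cover of $\mathcal S$ by semialgebraic subsets, one member contains $\mu((0,x_0))$ for some $x_0>0$. That member is not convex. \qed
\end{pf}

\section{Reduction of Hybrid Zonotopes}
\label{sec:hz}

For polytopic leaves the exact problem is decidable. The argument is a familiar one, see \cite{orourke} for polygons, and we record it because it is used below.

\begin{prop}[Polytopic leaves]
\label{prop:polytopes}
If $\mathcal S$ is an HZ, then it is a union of $\gamma(\mathcal S)$ polytopes, so $\nu(\mathcal S)$ is attained by a sharp HZ. For rational data, $\gamma(\mathcal S)$ is computable.
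\end{prop}

\begin{pf}
Choosing one violated inequality for each leaf, in all possible ways, writes $\R^n\setminus\mathcal S$ as a union of a computable number $M$ of open convex sets. A convex subset of $\mathcal S$ can be separated from each of them by a closed halfspace. It therefore lies in a polytope, defined by $M$ inequalities, that is contained in $\mathcal S$. Thus $\gamma(\mathcal S)\le L$ is a first-order sentence over the real field. \qed
\end{pf}

A constrained zonotope of small size can have exponentially many facets, and can therefore follow a parabola through exponentially many steps of a computation.

\begin{thm}[Reduction with a tolerance]
\label{thm:nexp}
The reduction problem with a tolerance of Section~\ref{sec:tolerance} is NEXP-complete. It is NEXP-hard already for each of the following classes of sharp sets in $\R^4$ with three binary generators:
\begin{enumerate}
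\item[(i)] rational Hybrid Cones of bounded size;
\item[(ii)] HZs with rational data.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Membership.} Take a grid of closed cubes with side $h=\varepsilon/(4n)$, and call a cube \emph{occupied} if it meets $\mathcal S$. Exponentially many cubes need to be examined, and each test is an existential sentence over the reals, decidable in exponential time \cite{bpr}. Guess one of four colors for every occupied cube, and let $\mathcal C_c$ be the convex hull of the cubes of color $c$. Accept if every cube that meets some $\mathcal C_c$ is within $\ell_\infty$ distance $h$ of an occupied cube. This is checked by exponentially many linear programs of exponential size.

For a positive instance, color each occupied cube by a leaf that it meets. Then $\mathcal C_c$ lies within $\ell_\infty$ distance $h$ of that leaf, and the test accepts. Whenever the test accepts, the sets $\mathcal C_c$ cover $\mathcal S$ and lie within $\ell_\infty$ distance $3h$ of it, so the instance is not negative.

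\emph{(i):} By padding, there is an NEXP-complete language in nondeterministic time $2^{O(|w|)}$. For a nonempty binary word $w$, let $N$ be the integer with binary expansion $1w$. There are a fixed deterministic machine and an integer $e\ge1$ with the following properties. On $N$ ones followed by any witness of length $N^e$ over two further symbols, the machine halts within $N^{2e}$ steps. It accepts for some witness exactly when $w$ is in the language.

Let $W=4N^{2e}$ and $T=W^2$. Use \eqref{eq:table} with $\phi m=m+1$ and $\psi m=m+W$, so that rows of width $W$ are stored one after another. Five further clauses, with consecutive ranges covering $1\le m\le W$, write the first row. They require $\#$, then $\mathsf{start}$, then $N$ ones, then $N^e$ cells containing one of the two witness symbols, and then blanks. The pattern is fixed and $B=O(W)$.

The head never reaches the last two columns. Hence the table of an accepting run is a terminating assignment. Conversely, by induction on the position, an assignment valid up to $L$ agrees up to $L$ with the table of the run on some witness. If $w$ is not in the language, each such table contains $\mathsf{rej}$ at a position at most $T$ and does not contain $\mathsf{acc}$. Then no assignment terminates or is valid up to $T$.

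Let $\Gamma$ be the graph of Theorem~\ref{thm:clauses} and put $d=\eta/T^4$. Choose a dyadic $\varepsilon<\theta(d/\Lambda)^2$ with $\log(1/\varepsilon)=O(\log N)$. As in Theorem~\ref{thm:exact}, $\mathcal S(\Gamma)$ is a sharp rational Hybrid Cone of bounded size with three binary generators. It is computed in time polynomial in $|w|$, and it is a positive instance when $w$ is in the language.

If $w$ is not in the language, suppose that four convex sets cover $\mathcal S(\Gamma)$ and lie in $\mathcal S(\Gamma)+\varepsilon\ball$. By Theorem~\ref{thm:graph}(ii) they give a coloring with no monochromatic edge of depth at least $d$. This contradicts Theorem~\ref{thm:clauses}(iii), so the instance is negative.

\emph{(ii):} We replace squares by polyhedral functions, using the folding idea of \cite{bental}, see also \cite{beach}. On $[-1,1]$ let $\sigma_0=0$ and
\[
\sigma_k(v)=|v|-\tfrac14+\tfrac14\sigma_{k-1}(2|v|-1).
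\]
The function $v^2$ satisfies the same recursion, so $0\le v^2-\sigma_k(v)\le4^{-k}$. By induction, $\sigma_k$ is $2$-Lipschitz and the right-hand side is nondecreasing in $|v|$. We can therefore replace $|v|$ by a new variable in $[|v|,1]$. This describes the epigraph of $\sigma_k$ by $O(k)$ rational linear inequalities.

Let $\omega>0$ be a small dyadic number and choose $k=O(\log(B/\omega))$ with $(2B+1)4^{-k}\le\omega$. The polygon
\[
\Pi^+=\{(x,q):0\le q\le x\le1,\ \sigma_k(x)\le q\}
\]
contains $\Pi$ and lies within $\omega$ of it. Shrinking $\Pi^+$ toward a fixed interior point of $\Pi$, by a factor $1-O(\omega)$, gives a polygon $\Pi^-\subseteq\Pi$ at Hausdorff distance $O(\omega)$ from $\Pi$. In \eqref{eq:link}, replace $(x\mp y)^2$ by $4\sigma_k((x\mp y)/2)$ and $q^2$ by $\sigma_k(q)$. Keep the affine polynomials unchanged. Each $g$ becomes a polyhedral function $g'$ with $g-\omega\le g'\le g$ on $[0,1]^4$.

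Define $\mathcal Q'$ by \eqref{eq:N}--\eqref{eq:Q}, with $\Pi^+$ and $g'$ in place of $\Pi$ and $g$, and let
\begin{equation}
\mathcal S'=\bigcup_j\conv(\mathcal Q'\cup V_j\Pi^-).
\end{equation}
Since $\mathcal Q\subseteq\mathcal Q'$, the proof of Theorem~\ref{thm:graph}(i) applies with $\mathcal Q'$ and $\Pi_j^c\cap\Pi^-$ in place of $\mathcal Q$ and $\Pi_j^c$. Every proper coloring of $\Gamma$ thus writes $\mathcal S'$ as a union of as many convex sets. The coloring with five colors gives five constrained zonotopes of size $O(k)$. By Lemma~\ref{lem:log}, $\mathcal S'$ is a sharp HZ with three binary generators. If $w$ is in the language, then $\gamma(\mathcal S')\le4$. By Proposition~\ref{prop:polytopes}, $\mathcal S'$ is then also a sharp HZ with two binary generators.

For the converse, let $\widetilde\Gamma$ be obtained from $\Gamma$ by replacing each $g$ with $g-3\Lambda\omega$. A point of $\Pi^+\times\Pi^+$ with $g'\le0$ is within $2\omega$ of a point of $\Pi\times\Pi$ with $g\le3\Lambda\omega$. Therefore, for a constant $C_4$ that depends only on $J$,
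\[
\mathcal S'\subseteq\mathcal S(\widetilde\Gamma)+C_4\omega\ball,\qquad
\mathcal K_j\subseteq\mathcal S'+C_4\omega\ball .
\]
Choose $\omega$, with $\log(1/\omega)=O(\log N)$, such that
\[
3\Lambda\omega\le\frac d2,\qquad(2C_4+1)\omega<\theta\Bigl(\frac d{2\Lambda}\Bigr)^2 .
\]
Suppose that four convex sets cover $\mathcal S'$ and lie in $\mathcal S'+\omega\ball$. After adding $C_4\omega\ball$ to each, they cover all arcs and lie in $\mathcal S(\widetilde\Gamma)+(2C_4+1)\omega\ball$. An edge of depth at least $d$ in $\Gamma$ has depth at least $d/2$ in $\widetilde\Gamma$. By Theorem~\ref{thm:graph}(ii), no such edge is monochromatic in the resulting coloring. By Theorem~\ref{thm:clauses}(iii), $w$ is in the language. Hence $(\mathcal S',\omega)$ is a negative instance whenever $w$ is not in the language. \qed
\end{pf}

\begin{rem}
By the time hierarchy theorem, P is strictly contained in NEXP. Theorem~\ref{thm:nexp} therefore excludes a polynomial-time algorithm without any unproved assumption. It also excludes one for computing $\nu$ exactly on HZs, where no tolerance appears in the input. For the approximate problem, the statement uses the binary encoding of $\varepsilon$, which is exponentially small in the hard instances.
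\end{rem}

\section{Decidable Cases}
\label{sec:decidable}

We finally show that undecidability of $\nu$ needs a target of at least two and a dimension of at least three. In this section $\mathcal S$ is a compact set given as a rational Hybrid Cone. We use the fact that quantifier elimination and the decomposition of a semialgebraic set into its finitely many connected components are effective, uniformly in parameters \cite{bpr}.

Two points of $\mathcal S$ \emph{see} each other if the segment between them lies in $\mathcal S$. The next result is an effective form of McKinney's characterization \cite{mckinney}.

\begin{prop}[One binary generator]
\label{prop:two}
In every dimension it is decidable whether $\nu(\mathcal S)\le1$. When this holds, the leaves can be chosen semialgebraic.
\end{prop}

\begin{pf}
Let $\mathcal M$ be the semialgebraic set of points of $\mathcal S$ that fail to see some point of $\mathcal S$. We show that $\gamma(\mathcal S)\le2$ if and only if the connected components of $\mathcal M$ can be given two colors so that any two points of the same color see each other. This condition is decidable.

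Suppose that $\mathcal S$ is a union of two compact convex sets. A point in both sees all of $\mathcal S$. Hence they split $\mathcal M$ into two disjoint relatively closed parts, and each part is a union of components.

Conversely, let $\mathcal M_0$ and $\mathcal M_1$ be the two colors. We claim that $\mathcal S\setminus\mathcal M_1$ is convex. Two of its points $x,y$ see each other. Suppose that some $z\in[x,y]$ lies in $\mathcal M_1$. Then $z$ fails to see some $w\in\mathcal M_0$, and $w$ sees both $x$ and $y$. The three sides of the triangle $xyw$ thus lie in $\mathcal S$, while some point $o\in[z,w]$ does not. It follows that the triangle is nondegenerate and has $o$ in its relative interior.

Every point of its boundary fails to see the opposite boundary point on the line through $o$. The boundary is therefore a connected subset of $\mathcal M$. It contains $z$ and $w$, which have different colors, a contradiction. By symmetry $\mathcal S\setminus\mathcal M_0$ is also convex, and the two sets cover $\mathcal S$. \qed
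\end{pf}

\begin{prop}[Planar sets]
\label{prop:plane}
If $\mathcal S\subset\R^2$, then $\gamma(\mathcal S)$ and $\nu(\mathcal S)$ are computable.
\end{prop}

\begin{pf}
One can compute a finite set $\mathcal E\subseteq\partial\mathcal S$ such that, near any other boundary point, $\mathcal S$ is a smooth arc or one closed side of it, and the curvature of the arc is either identically zero or nowhere zero. In the second case $\mathcal S$ must be the convex side. Otherwise infinitely many points of the arc would pairwise fail to see each other, whereas $\mathcal S$ has finitely many leaves. Thus $\mathcal S$ has a local supporting line at every boundary point outside $\mathcal E$.

Let $\mathcal C\subseteq\mathcal S$ be convex with nonempty interior. For each point of $\mathcal E$, choose an open halfplane that has this point on its boundary and contains $\operatorname{int}\mathcal C$. Intersect these halfplanes with $\operatorname{int}\mathcal S$, and take the component that contains $\operatorname{int}\mathcal C$. It is an open connected set with a local supporting line at every boundary point, so it is convex by Tietze's theorem \cite{valentine}. Its closure contains $\mathcal C$ and lies in $\mathcal S$.

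It is therefore enough to use points, segments and the closures of such components as leaves. They belong to a computable semialgebraic family, so $\gamma(\mathcal S)\le L$ is a first-order sentence. \qed
\end{pf}

\section{Conclusion}
\label{sec:conclusion}

This paper studied whether the binary generator added by a sharp union can be removed. For rational Hybrid Cones in $\R^4$ the question is undecidable once one operand has two binary generators, even when the other is convex and both have bounded size. Polytopic leaves or a positive tolerance restore decidability, but the resulting problems are NEXP-hard. With arbitrary convex leaves, reduction to one binary generator and reduction of planar sets are decidable.

These are worst-case statements, and they do not affect reduction methods that are only required to be sound. They show that every terminating and sound procedure for exact binary reduction of Hybrid Cones misses some possible reductions. They also show that an optimal reduction may have to cut the given leaves into new ones that are far more complex, so it cannot be found by deleting and merging leaves alone.

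Three questions remain open here: i) whether exact reduction is decidable in $\R^3$; ii) whether $\nu$ can be computed up to an additive constant, since the gap proved above is one binary generator; and iii) whether the two leaves of Proposition~\ref{prop:two} can always be chosen to be Hybrid Cones.

\end{document}
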